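# A Short Proof of Finite-Sample Identifiability for Deep CCA-Based Post-Nonlinear Multimodal Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Lyu and Fu stated a finite-sample guarantee for a deep canonical correlation analysis (CCA) criterion under a post-nonlinear two-view model. Their argument combines numerical differentiation, step-size optimization and a perturbation analysis of linear CCA. We replace these steps with one identity, obtained by averaging the mismatch between the views against a fixed smooth density. The resulting proof needs no smoothness assumption and no boundary margin, and it raises the exponent of the statistical error from 1/4 to 1/2. The printed theorem is false without two amendments, both implicit in its proof: its decomposition needs a remainder, and its latent density needs a local lower bound. We prove the amended theorem, with the remainder obeying the same bound as the private-component coefficients. Counterexamples show that neither amendment can be omitted.**

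***Index Terms*—Deep CCA, post-nonlinear mixtures, finite-sample identifiability, ridge functions**

## I. Introduction

CCA looks for the information that two views of the same data have in common. Its deep variants pass each view through a learned nonlinear map and then match the outputs. A basic question is whether matching outputs must reveal the latent components that the views share.

For post-nonlinear mixtures, Lyu and Fu answered this question with unlimited data in [1] and treated finite samples in [2]. The finite-sample argument is long because it works with second derivatives of the learned functions, which a small loss does not control directly. Each derivative is approximated by a difference quotient, and the errors are then propagated through a linearized CCA problem.

**Contributions.** We give a short proof of the main theorem of [2], in corrected form and with a better rate. The idea is that the output of one view does not involve the private component of the other. We may therefore average over that component and still have a good match. The average is a sum of smooth ridge functions of the shared component, and their second derivatives are bounded directly by the root of the loss. The smoothing never has to be undone, so there is no step size and no truncation error. The only outside results we use are two textbook facts on Rademacher complexity.

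## II. Background

### A. Generative Model and Learning Criterion

The views $q=1,2$ are generated by
$$
x^{(q)}=g^{(q)}\big(A^{(q)}z^{(q)}\big)\in\mathbb R^{M},\qquad z^{(q)}=\begin{bmatrix}s\\ c^{(q)}\end{bmatrix}. \tag{1}
$$
Here $s\in\mathbb R^D$ is shared, $c^{(q)}\in\mathbb R^{D_q}$ is private, and the unknown map $g^{(q)}$ acts entrywise.

The learner outputs $y^{(q)}=B^{(q)}f^{(q)}(x^{(q)})\in\mathbb R^D$, where $f^{(q)}$ also acts entrywise, with entries in a class $\mathcal F$. Write $\widehat{\mathbb E}$ for the average over $N$ i.i.d. samples. The criterion is
$$
\begin{aligned}
\min_{B^{(q)},f^{(q)}}\ &\widehat{\mathbb E}\,\|y^{(1)}-y^{(2)}\|^2\\
\text{s.t. }\ &\widehat{\mathbb E}\,y^{(q)}y^{(q)\top}=I,\quad \widehat{\mathbb E}\,f^{(q)}(x^{(q)})=0,\quad f^{(q)}\text{ invertible}.
\end{aligned} \tag{2}
$$
The matrices $S,C^{(q)},Z^{(q)},Y^{(q)}$ have the $N$ samples of $s,c^{(q)},z^{(q)},y^{(q)}$ as columns.

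### B. Existing Theory and Its Gaps

Both [1] and [2] use the following condition.

**Assumption 1** Each $A^{(q)}$ is drawn from an absolutely continuous distribution, and $D+D_q\le M\le D_q(D_q+1)/2$.

Let $\mathfrak R_N$ be the Rademacher complexity of $\mathcal F$, let $\nu$ bound the optimal value of (2), and put $\varepsilon_0=M\mathfrak R_N+\sqrt{\log(1/\delta)/N}$. Theorem 2 of [2] also assumes a positive density, bounded fourth derivatives, and a margin between the private components and the boundary of their range. It asserts that, with probability at least $1-\alpha-\delta$, every optimal solution satisfies
$$
Y^{(q)}=\Theta^{(q)\top}S+\Omega^{(q)\top}C^{(q)}, \tag{3}
$$
$$
\|\Omega^{(q)}\|_F=O\Big(\frac{D(D+D_1)}{\alpha}\,\varepsilon_0^{1/4}+\sqrt\nu\Big). \tag{4}
$$
The implied constant depends on the mixing matrices, the latent variables and the bounds on the learned functions.

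This statement needs two amendments.

- **A remainder in (3).** The calculation in [2, Sec. IV-D] produces an additional Taylor remainder $B^{(q)}\Xi^{(q)}$, which the statement omits.
- **A lower bound on the density.** In [2, Sec. IV-A], the bound on the expected loss is reused after shifting $c^{(q)}$ with the other latent variables fixed. This treats the conditional density of $c^{(q)}$ as constant. We need only a lower bound on one ball.

Section V shows that the assertion fails if either amendment is left out.

We know of no other proof of this theorem. The related finite-sample analyses [3]–[5] also use numerical differentiation. The results of [6] use Hermite expansions for a different model with special latent distributions, and [7] studies conditionally independent private components.

Our proof borrows several ideas. The use of a Hessian in the private variables, and the rank condition on it, come from [1]. The Rademacher step follows [2]. Moving derivatives of a sum of ridge functions onto a smooth density is the weak differentiation used in [8]–[10]. For the related $L^p$ theory of such sums, see [11]. What we add is to compare the smoothed output of one view with the unsmoothed output of the other.

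## III. Main Result

**Assumption 2** The latent variables are bounded, and the following hold.

(a) The vector $s$ has mean zero, nonsingular covariance and connected support.

(b) There are $\lambda>0$ and balls $\mathbb B_q\subset\mathbb R^{D_q}$ such that, almost surely, the conditional density of $c^{(q)}$ given $z^{(3-q)}$ is at least $\lambda$ on $\mathbb B_q$.

**Assumption 3** We have $|B^{(q)}_{ij}|\le C_b$ and $|f|\le C_f$ for all $f\in\mathcal F$. For independent uniform signs $\sigma_\ell$ and all $m,q$,
$$
\mathbb E\sup_{f\in\mathcal F}\frac1N\sum_{\ell=1}^N\sigma_\ell f\big(x^{(q)}_{m,\ell}\big)\le\mathfrak R_N .
$$

**Assumption 4** The optimal value of (2) is at most $\nu$.

Assumption 2(a) spells out the conventions on $s$ used in [1] and [2, Sec. IV-D]. It allows $s$ to lie on a curve. Assumption 2(b) is the second amendment. It holds, for example, if the latent variables have a continuous positive joint density on a closed box. It also holds if $s,c^{(1)},c^{(2)}$ are independent and each $c^{(q)}$ has a continuous density. Assumptions 3 and 4 are those of [2], with differentiability removed. As usual, functions and suprema are taken to be measurable.

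Put
$$
\varepsilon=\min\Big\{1,\ M\mathfrak R_N+\sqrt{\log(4/\delta)/N}\Big\}.
$$

**Theorem 1** *Under (1) and Assumptions 1–4, for almost every $A^{(1)},A^{(2)}$ there is a constant $K$, depending only on these matrices, the latent distribution, $C_b$ and $C_f$, with the following property. With probability at least $1-\delta$, every optimal solution of (2) satisfies (i) and (ii) for $q=1,2$.*

*(i) For some matrix $\Theta_0^{(q)}$,*
$$
N^{-1/2}\big\|Y^{(q)}-\Theta_0^{(q)\top}S\big\|_F\le K\sqrt{\nu+\varepsilon}.
$$

*(ii) Let $\gamma\ge0$ be such that $\gamma^2$ is the smallest eigenvalue of $Z^{(q)}Z^{(q)\top}/N$. If $\varepsilon\le1/K$, then $\gamma\ge1/K$. Whenever $\gamma>0$, the least-squares decomposition*
$$
Y^{(q)}=\Theta^{(q)\top}S+\Omega^{(q)\top}C^{(q)}+E^{(q)} \tag{5}
$$
*satisfies*
$$
\|\Omega^{(q)}\|_F\le \frac K\gamma\sqrt{\nu+\varepsilon},\qquad N^{-1/2}\|E^{(q)}\|_F\le K\sqrt{\nu+\varepsilon}.
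$$

To recover (4), we may assume $\alpha+\delta<1$. Then $\log(1/\delta)>\alpha$, so $\varepsilon\le\sqrt{3/\alpha}\,\varepsilon_0$ and
$$
\sqrt{\nu+\varepsilon}\le\sqrt\nu+\varepsilon^{1/4}\le\sqrt\nu+\frac2\alpha\,\varepsilon_0^{1/4}.
$$
Hence, for every $N$, there is a decomposition (5) in which both $\|\Omega^{(q)}\|_F$ and $N^{-1/2}\|E^{(q)}\|_F$ obey (4): use (ii) if $\gamma\ge1/K$, and use (i) with $\Omega^{(q)}=0$ otherwise. If (3) happens to hold exactly and $\gamma>0$, its coefficients are those in (ii). As in [2], the constant depends on the model, and hence on its dimensions.

When $\mathfrak R_N=O(N^{-1/2})$, the statistical term is $O(N^{-1/4})$, compared with $O(N^{-1/8})$ in (4). Since $Y^{(q)}/\sqrt N$ has orthonormal rows, (i) also bounds the subspace distance used in the experiments of [2]. For the same reason, $\Theta_0^{(q)}$ is nonsingular once the bound is below one.

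## IV. Proof of Main Theorem

We write $a\lesssim b$ if $a\le Kb$ for a constant with the dependence allowed in Theorem 1. Expectations of learned functions are taken over a fresh sample, with the functions held fixed.

The first lemma is routine. Let $\mathcal U$ consist of the constant $1$, the latent coordinates, and all $f(x_m^{(q)})$ with $f\in\mathcal F$.

**Lemma 1** *With probability at least $1-\delta$, we have $|\widehat{\mathbb E}\,uv-\mathbb E\,uv|\lesssim\varepsilon$ for all $u,v\in\mathcal U$.*

*Proof:* The class $\mathcal U$ is bounded, so we may assume $\varepsilon<1$. For a class $\mathcal H$, let $X_h=N^{-1}\sum_\ell\sigma_\ell h_\ell$, where $h_\ell$ is the value of $h$ on sample $\ell$, and let $R(\mathcal H)=\mathbb E\sup_h|X_h|$. We use two facts.

- If $|h|\le b$ on $\mathcal H$, then $\sup_h|\widehat{\mathbb E}h-\mathbb Eh|\le2R(\mathcal H)+b\sqrt{2\log(1/\delta)/N}$ with probability at least $1-\delta$ [12, Thm. 4.10].
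- If $\psi$ is $L$-Lipschitz and $\psi(0)=0$, then $R(\psi\circ\mathcal H)\le2LR(\mathcal H)$ [13, Thm. 4.12].

A single bounded function has $R\lesssim N^{-1/2}$. For a fixed $f_0$, we have $|X_f|\le|X_{f_0}|+\sup_fX_f-\inf_fX_f$. So each class $\{f(x_m^{(q)}):f\in\mathcal F\}$ has $R\le2\mathfrak R_N+C_fN^{-1/2}$, and $R(\mathcal U)\lesssim\varepsilon$.

Now $4uv=(u+v)^2-(u-v)^2$, and squaring is Lipschitz on bounded sets. By the second fact, the class of products has $R\lesssim\varepsilon$. Apply the first fact to this class. ∎

By bilinearity, the conclusion extends to linear combinations of members of $\mathcal U$ whose coefficients have $\ell_1$ norm $\lesssim1$.

The second lemma is the main step. Write the $m$th row of $A^{(2)}$ as $[p_m^\top,a_m^\top]$, with $a_m\in\mathbb R^{D_2}$. Matrices of the form $aa^\top$ span the symmetric matrices, a space of dimension $D_2(D_2+1)/2\ge M$. The Gram determinant of $a_1a_1^\top,\dots,a_Ma_M^\top$ is therefore a nonzero polynomial in $A^{(2)}$. So these matrices are almost surely linearly independent, which we assume from now on.

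**Lemma 2** *Let $y$ be a bounded scalar function of $z^{(1)}$, let $h_1,\dots,h_M:\mathbb R\to\mathbb R$ be bounded, and put*
$$
F(s,c)=\sum_{m=1}^Mh_m(p_m^\top s+a_m^\top c),\qquad \eta^2=\mathbb E\big(y-F(s,c^{(2)})\big)^2 .
$$
*Then $\mathbb E(y-L(s))^2\lesssim\eta^2$ for some affine function $L$.*

The next two subsections prove this lemma.

### A. Averaging Over the Private Component

Translating $c^{(2)}$ only shifts the arguments of the $h_m$, so we may take $\mathbb B_2=\{\|w\|<2r\}$. Define $e\ge0$, a function of $z^{(1)}$, by
$$
e^2=\int_{\mathbb B_2}(F(s,w)-y)^2\,dw .
$$
Conditioning on $z^{(1)}$ and using Assumption 2(b) gives
$$
\mathbb E\,e^2\le\eta^2/\lambda. \tag{6}
$$

Fix a smooth probability density $\beta$ supported in $\{\|w\|\le r\}$, and set $v_m(t)=\int h_m(t+a_m^\top w)\beta(w)\,dw$. A change of variables gives
$$
v_m(t+a_m^\top c)=\int h_m(t+a_m^\top w)\,\beta(w-c)\,dw .
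$$
The right side is smooth in $c$ and $a_m\ne0$, so $v_m$ is smooth. Taking $t=p_m^\top s$ and summing over $m$, we obtain, for $\|c\|<r$,
$$
\sum_{m=1}^Mv_m(p_m^\top s+a_m^\top c)-y=\int_{\mathbb B_2}\big(F(s,w)-y\big)\,\beta(w-c)\,dw. \tag{7}
$$
By the Cauchy–Schwarz inequality, the right side of (7) and its Hessian in $c$ both have norm $\lesssim e$.

### B. Bounding $v_m''$

Since $y$ does not depend on $c$, the Hessian of the left side of (7) is $\sum_mv_m''(p_m^\top s+a_m^\top c)\,a_ma_m^\top$. Linear independence bounds each coefficient:
$$
|v_m''(t)|\lesssim e\qquad\text{whenever }|t-p_m^\top s|<r\|a_m\|. \tag{8}
$$

The support $J_m$ of $p_m^\top s$ is a compact interval, by Assumption 2. Cover it by finitely many open intervals of length $r\|a_m\|$ centered in $J_m$. Each contains $p_m^\top s$ with positive probability. Let $\pi_m>0$ be the least of these probabilities.

Given $t\in J_m$, choose one of these intervals that contains $t$. Inequality (8) holds on the event that this interval contains $p_m^\top s$. Squaring and integrating over that event gives
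$$
\pi_m\,v_m''(t)^2\lesssim\mathbb E\,e^2\lesssim\eta^2 .
$$
By Taylor's theorem, there is an affine $L_m$ with $|v_m-L_m|\lesssim\eta$ on $J_m$. Setting $c=0$ in (7) now yields, almost surely,
$$
\Big|y-\sum_mL_m(p_m^\top s)\Big|\lesssim e+\eta .
$$
Square, take expectations and use (6). This proves Lemma 2. ∎

### C. Final Bound

Work on the event of Lemma 1. By symmetry, it suffices to treat $q=1$, and we drop this superscript.

Let $y$ and $\tilde y$ be the $d$th outputs of views 1 and 2. Assumption 4 and Lemma 1 give $\mathbb E(y-\tilde y)^2\lesssim\nu+\varepsilon$. Apply Lemma 2 with $h_m=B^{(2)}_{dm}\,f_m^{(2)}\circ g_m^{(2)}$, extended by zero where undefined. The best affine approximation $\theta_0+\theta^\top s$ to $y$ then has mean squared error $\lesssim\nu+\varepsilon$.

Because $\mathbb Es=0$, its coefficients are
$$
\theta_0=\mathbb Ey,\qquad\theta=(\mathbb E\,ss^\top)^{-1}\,\mathbb E\,sy .
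$$
Thus $\|\theta\|\lesssim1$. Also $\widehat{\mathbb E}y=0$, so $|\theta_0|\lesssim\varepsilon$ by Lemma 1. It follows that $\mathbb E(y-\theta^\top s)^2\lesssim\nu+\varepsilon$. One more use of Lemma 1 gives
$$
\widehat{\mathbb E}(y-\theta^\top s)^2\lesssim\nu+\varepsilon .
$$
Summing over $d$ proves (i).

For (ii), suppose that $u^\top s+w^\top c=0$ almost surely. Assumption 2(b) forces $w=0$, and then Assumption 2(a) forces $u=0$. So $\mathbb E\,zz^\top$ is positive definite, and Lemma 1 gives $\gamma\gtrsim1$ when $\varepsilon$ is small.

Finally, let $W=Y-\Theta_0^\top S$. If $\gamma>0$, least squares gives
$$
\big[(\Theta-\Theta_0)^\top,\ \Omega^\top\big]=WZ^\dagger,\qquad E=W(I-Z^\dagger Z).
$$
Hence $\|\Omega\|_F\le\|W\|_F/(\gamma\sqrt N)$ and $\|E\|_F\le\|W\|_F$, and (ii) follows from (i). ∎

*Remark.* Suppose that the conditional densities in Assumption 2(b) are merely positive on $\mathbb B_q$. Let $\omega(\lambda)$ be the expected volume of the part of $\mathbb B_q$ where the density is below $\lambda$, maximized over $q$. By dominated convergence, $\omega(\lambda)\to0$ as $\lambda\to0$. Since the outputs are bounded, splitting the integral that defines $e^2$ replaces (6) by $\mathbb E\,e^2\lesssim\eta^2/\lambda+\omega(\lambda)$. The same proof then gives the bounds of Theorem 1 with $(\nu+\varepsilon)/\lambda+\omega(\lambda)$ in place of $\nu+\varepsilon$, for every $\lambda\in(0,1]$ and with $K$ independent of $\lambda$. In particular, the error still tends to zero with $\nu+\varepsilon$.

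## V. Counterexamples

This section justifies the two amendments. It is not used in the proof of Theorem 1.

Take $D=1$, $D_1=D_2=2$ and $M=3$. Let $A^{(q)}$ have i.i.d. uniform entries in $(0,1)$, and let every $g_m^{(q)}$ be the identity on $[-3,3]$. The latent vector will have a positive density on $(0,1)^5$ and will then be translated to have mean zero.

Let $\mathcal F$ consist of the functions on $[-3,3]$ whose derivatives of orders $0$ to $4$ are bounded by $10$. This class contains the exact inverses of the distortions. It is bounded and uniformly Lipschitz, so $\mathfrak R_N=O(N^{-1/2})$. The smoothness hypotheses of [2] hold, and its margin condition holds for large $N$ with the range $[-2,2]$.

Let $b^{(q)\top}$ be the first row of $(A^{(q)})^{-1}$, so that $b^{(q)\top}x^{(q)}=s$. Almost surely it has no zero entry, as [2] requires of $B^{(q)}$. Suppose that $u^{(1)},u^{(2)}$ are sufficiently small in $C^4$ and satisfy
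$$
u^{(1)}\big(x^{(1)}_{1,\ell}\big)=u^{(2)}\big(x^{(2)}_{1,\ell}\big)=:\xi_\ell,\qquad \ell=1,\dots,N. \tag{9}
$$
Set $f_1^{(q)}(x)=x+u^{(q)}(x)/b_1^{(q)}$ and $f_2^{(q)}(x)=f_3^{(q)}(x)=x$, and subtract their sample means. Put $B^{(q)}=b^{(q)\top}/\hat\sigma$, where $\hat\sigma$ is the sample standard deviation of $s_\ell+\xi_\ell$.

In both examples, $\hat\sigma$ lies between a fixed positive constant and $1$ with probability tending to one. For a large fixed $C_b$, this gives a feasible point with zero loss. It is an optimal solution with $\nu=0$, and its outputs are $(s_\ell+\xi_\ell-\text{const})/\hat\sigma$.

### A. The Remainder Cannot Be Dropped

Let the latent vector be uniform, so that Assumption 2 holds, and let $N\ge5$. In each view, the points $x^{(q)}_{1,\ell}$ are almost surely distinct. Polynomial interpolation therefore realizes (9) for every sufficiently small $\xi\in\mathbb R^N$.

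Choose $\xi$ outside the span of the all-ones vector and the three rows of $Z^{(1)}$. Then (3) fails for every $\Theta^{(1)}$ and $\Omega^{(1)}$, even if a constant term is allowed.

### B. Positivity of the Density Gives No Rate

Let $\rho_N\to0$ be any proposed rate. We describe the latent distribution before translation, which affects only constant terms and the arguments of the $u^{(q)}$.

For each $k\ge1$, with probability $2^{-k-1}$, draw the latent vector uniformly from $Q_k=4^{-k}[3/4,3/2]^5$. With the remaining probability $1/2$, draw it from a positive background density, to be chosen last.

Let $t_q$ be $x_1^{(q)}$ divided by the sum of the first row of $A^{(q)}$. It is a convex combination of latent coordinates. Fix a smooth $\chi$ that is supported in $(1/2,2)$ and equals $1$ on $[3/4,3/2]$. For $k\ge2$, take $u^{(q)}=\tau_k\chi(4^kt_q)$ with $\tau_k>0$ sufficiently small. If no background sample falls in
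$$
U_k=\{\min(t_1,t_2)<2\cdot4^{-k}\},
$$
then (9) holds, with $\xi_\ell=\tau_k$ on $Q_k$ and $\xi_\ell=0$ elsewhere.

No affine function equals $0$ on $Q_1$ and $\tau_k$ on $Q_k$. Apply the law of large numbers to the draws from these two mixture components. There is $d_k>0$ such that, with probability tending to one, these draws alone force $N^{-1/2}\|E^{(1)}\|_F\ge d_k$ in every decomposition (5) and keep $\hat\sigma$ above the fixed constant. Neither $d_k$ nor this probability depends on the background.

Choose increasing $N_k$ for which this probability is at least $1-1/k$ and $\rho_{N_k}\le d_k/k$. Then choose a positive background density that gives $U_k$ mass at most $1/(kN_k)$ for every $k\ge2$. This is possible because the $U_k$ decrease to the empty set and the complement of $U_2$ has positive volume.

At sample size $N_k$, with probability at least $1-2/k$, some optimal solution has
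$$
N_k^{-1/2}\|E^{(1)}\|_F\ge k\rho_{N_k}
$$
for all $\Theta^{(1)}$ and $\Omega^{(1)}$. Thus positivity alone does not give (3) even up to an error $O(\rho_N)$.

## VI. Conclusions

Once its remainder and density condition are made explicit, the finite-sample theorem of Lyu and Fu follows from the averaging identity (7) and a standard uniform law of large numbers. The Hessian of the identity shows that the averaged output of one view is nearly affine in the shared component. Its value at zero transfers this to the other view. The resulting error is $O(\sqrt{\nu+\varepsilon})$, with no derivative bounds on the distortions or the learned functions.
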